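# Exact reduction of right censoring to loss at entry for prevalence-weighted Kaplan-Meier curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prevalence-weighted Kaplan-Meier curve averages product-limit estimates over cohorts, and the area beneath it is used to compare populations. We ask whether inference is harder when censoring is spread over follow-up than when every censored individual is lost at entry. We give a randomized rule, involving no estimated quantities, that converts the first problem exactly into the second. For randomly drawn cohorts, the two problems have the same minimax risk for every loss and sample size. For fixed cohorts with risk sets bounded below, their minimax errors for the area differ by at most a parametric term, however many cohorts there are. We deduce the minimax rate for many cohorts and the exact extent to which cohorts of a given size leave the area undetermined. The reduction extends to censoring that depends on discrete time-varying covariates.

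## 1. Introduction

A survival study learns a different amount from each of its subjects. One who withdraws on the day of enrollment is simply missing. If all withdrawals are of this kind, the remaining subjects form an ordinary random sample. A subject who withdraws after four years cannot be set aside in the same way. Those who died earlier had less time to withdraw, and we never learn which of them would have done so.

The estimator of Kaplan and Meier [1] resolves this difficulty by passing the weight of each censored subject to those still at risk [2]. When survival and censoring both vary between cohorts, one applies it within cohorts and averages the results by prevalence (cf. [3]). Heuser, Huynh and Chang [4] studied the area between two such curves, with cohorts formed from the dates of disability applications. In their limit the number of cohorts is fixed and every cohort grows. Independent censoring is most credible within narrow cohorts, however, and narrow cohorts are many and small. Their biases then accumulate while their fluctuations average out.

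This regime has been studied for outcomes that are either fully observed or missing. Zeng, Balakrishnan, Han and Kennedy [5] proved a minimax lower bound for many strata, and Tan and Syrgkanis [6] report an estimator attaining it. Lee and Weidner [7] constructed bounds from small groups. In these works a stratum has a single probability of being observed. A right-censored cohort has an entire censoring curve.

Several methods already turn censored records into complete ones. Inverse probability weighting [8] needs the censoring law, which a small cohort cannot supply. Pseudo-observations [9] are justified by large-sample expansions. Neither yields data that exactly follow a missing-data model.

We thus ask whether the timing of censoring matters to the best achievable inference on the population curve. We show that in the worst case it does not, by converting each cohort exactly into a missing-data sample. The conversion changes a cohort's curve at random while preserving its mean, which makes it suited to an average over cohorts. To our knowledge no such reduction has been given before. Among its consequences are sharp identification bounds for cohorts of every size, where the classical bounds of Peterson [10] concern single individuals.

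## 2. Statistical method

Fix a horizon $\tau$. Within a cohort, an individual has a lifetime $T\in(0,\infty]$ and an independent censoring time $U\in[0,\infty]$. We call their joint law $P$ the *cohort law*. The individual's *record* is a death at $T$ if $T\le U\wedge\tau$, a censoring at $U$ if $U<T\wedge\tau$, and a survivor otherwise. Write
$$S_t=\mathbb P\{T>t\},\qquad C=\mathbb P\{U\ge\tau\},\qquad H=S_\tau C,$$
so that $H$ is the probability of a survivor record. We assume $C>0$ throughout, and we allow atoms and ties. We call $P$ an *entry law* if $U\in\{0,\infty\}$. Each individual is then either *retained* and followed completely, with probability $C$, or *lost* at entry.

For cohorts $z=1,\dots,d$ with prevalences $q_z$ and sample sizes $n_z$ summing to $n$, let
$$\theta_t=\sum_zq_zS_{z,t},\qquad \hat\theta_t=\sum_z\frac{n_z}{n}\hat S_{z,t},\qquad A=\int_0^\tau\theta_t\,dt,\qquad\hat A=\int_0^\tau\hat\theta_t\,dt.$$
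The product-limit estimate $\hat S_{z,t}$ is held constant after the cohort's last record. The statistic of [4] is a multiple of $\hat A^{(1)}-\hat A^{(2)}$ for two populations.

We transform the records of a cohort by the following rule, which we call the *sweep*.

1. Collect identical records into groups. Order the groups by time, with deaths ahead of censorings at a common time. Survivors take no part.
2. Take the censored groups from earliest to latest. Each walks toward time zero and contests every death group that it meets.
3. If the death group has size $a$ and the walker has size $b$, the death group wins with probability $a/(a+b)$. The losers join the winning group and take its record.
4. A walker that wins continues. A walker that reaches time zero is recorded as lost at entry.

The contest in step 3 is that of a known gladiator game (cf. [11, 12]). Our main result describes the output of the sweep, regarded as an unordered sample.

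**Theorem 1.** *For every cohort law $P$ there is a random entry law $P^*$, with associated quantities $S^*,C^*,H^*$, such that:*

*(i) For every $m$, the sweep of $m$ independent records from $P$ is distributed as $m$ independent records from one realization of $P^*$.*

*(ii) $\mathbb ES^*_t=S_t$ for all $t\le\tau$.*

*(iii) $H^*=H$ almost surely, and $\mathbb E[1/C^*]\le1/C$.*

*(iv) For every data set, $\hat S_t=\mathbb E[\hat S^*_t\mid\text{data}]$ for all $t\le\tau$. Here $\hat S^*_t$ is the proportion of the individuals retained by the sweep who live beyond $t$, or $1$ if none is retained.*

It follows at once that for a cohort of size $m$,
$$\mathbb E\hat S_t-S_t=\mathbb E\big[(1-C^*)^m(1-S^*_t)\big].\tag{2.1}$$
The Kaplan-Meier bias is therefore completely monotone in the sample size (cf. [13, 14] for monotonicity and an earlier exact formula).

We apply the theorem in two sampling models. In the first, the cohorts are themselves drawn at random, as in a frailty model with no parametric form. The pairs $(n_z,P_z)$ are independent with unknown common law $\mu$, and $n_z$ has a prescribed law with finite positive mean. The population curve is then $\theta_t=\mathbb E[n_zS_{z,t}]/\mathbb En_z$. For $0\le\epsilon<1$ and $0<\omega\le\infty$, let $\mathcal M(\epsilon,\omega)$ be the set of $\mu$ for which
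$$H_z\ge\epsilon\ \text{ almost surely},\qquad\mathbb E\,\frac{1-C_z}{C_z}\le\omega .$$
The first condition bounds the risk sets, and the second bounds the mean odds of censoring. Either may be dropped by taking $\epsilon=0$ or $\omega=\infty$. Let $\mathcal M^0(\epsilon,\omega)$ be the subset in which all cohorts have entry laws.

**Theorem 2.** *For every $\mu\in\mathcal M(\epsilon,\omega)$, the swept data have exactly the distribution of data from some $\mu^*\in\mathcal M^0(\epsilon,\omega)$ with the same population curve. Consequently, for any number of independent populations, any $d$, and any loss depending on the action and the population curves, the minimax risks of randomized procedures over $\mathcal M$ and $\mathcal M^0$ are equal.*

In particular, a test of $\theta^{(1)}=\theta^{(2)}$ designed for missing data keeps its level when applied after the sweep. It also keeps its worst-case power against each pair of curves. Confidence bands keep their coverage.

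The second model is that of [4]. The cohort laws are fixed, and $n$ individuals are drawn independently from the population. Suppose that $H_z\ge\epsilon>0$ for all $z$ and that the prevalence vector lies in a given set $\mathcal Q$. Taking infima over estimators $V$ and suprema over this model, define
$$r=\inf_V\sup\|V-A\|_2,\qquad\kappa=\inf_V\sup\big\|V-A-(\hat A-\mathbb E\hat A)\big\|_2 .$$
Thus $r$ is the minimax root mean square error. The condition $\kappa=o(n^{-1/2})$ says that some estimator has the first-order fluctuations of $\hat A$ without its bias. Let $r^0$ and $\kappa^0$ be the same quantities for entry laws.

**Theorem 3.** *For all $n$, $d$ and $\mathcal Q$,*
$$r^0\le r\le r^0+\frac{6\tau}{\sqrt{n\epsilon}},\qquad\kappa^0\le\kappa\le\kappa^0+\delta,\qquad\delta^2=\frac{\tau^2}4\sup_{q\in\mathcal Q}\sum_zq_z^2(1-\epsilon q_z)^{2n-2}.$$

For fixed $\epsilon$ we have $\delta=o(n^{-1/2})$ as soon as the smallest expected cohort size tends to infinity, however slowly. The bias can then be removed at no first-order cost in one problem if and only if it can in the other. Combining the first bound with [5, 6] gives the rate for arbitrary prevalences.

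**Corollary 4.** *Fix $0<\epsilon<1/4$, and let $\mathcal Q$ contain all prevalence vectors on $d\le n\log n$ cohorts. Then*
$$r^2\asymp\tau^2\left(\frac1n+\frac{d^2}{n^2\log^2n}\right).$$

We next return to random cohorts and suppose that all have the same size $m$. No number of such cohorts identifies the area in general. Call $\mu$ and $\tilde\mu$ *indistinguishable* if they give the same distribution to the $m$ records of a cohort. Let $D_m(\epsilon,\omega)$ be the supremum of $|A-\tilde A|/\tau$ over indistinguishable pairs in $\mathcal M(\epsilon,\omega)$. Every estimator has worst-case root mean square error at least $\tau D_m/2$.

**Theorem 5.** *Let $\beta_m=m^{-1}\tan(\pi/(4m))$. For $0<\epsilon<1$ and $\omega<\infty$,*
$$D_m(\epsilon,\infty)=(1-\epsilon)\left(\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}\right)^m,\qquad\omega\beta_{m+1}\le D_m(0,\omega)\le\omega\beta_m,$$
*where the last lower bound assumes $m+1\ge5\omega$. In particular, $D_m(0,\omega)\sim\pi\omega/(4m^2)$.*

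*Both upper bounds also hold for the total variation distance between the marginal lifetime laws, with times beyond $\tau$ pooled. In each case there is an estimator of $A/\tau$ with bias at most half the upper bound and variance $O(1/d)$.*

Finally, censoring may depend on covariates that change during follow-up, as in [3, 8]. Represent the possible histories by a finite rooted tree whose leaves are the complete histories. On reaching an internal node $v$, an individual is censored with probability $1-c_v<1$, and otherwise moves to a child according to fixed probabilities. The record is the node where the individual stops. Let $F$ be the law of the leaf reached in the absence of censoring. An entry law now censors only at the root.

**Theorem 6.** *There is a randomized rule, depending only on the tree, for which part (i) of Theorem 1 holds with*
$$\mathbb EF^*=F,\qquad\mathbb E\,\frac{1-C^*}{C^*}=\Omega:=\sum_v\frac{1-c_v}{\prod_{u\preceq v}c_u}.$$
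*The sum is over internal nodes reached with positive probability, and the product is over $v$ and its ancestors. Theorem 2 with $\epsilon=0$ and the upper bound $\omega\beta_m$ of Theorem 5 remain true with $\Omega$ in place of $(1-C)/C$.*

The proofs are given in Appendix A.

## 3. Numerical investigation

The values in this section come from closed formulas, and none is simulated. Code for the sweep is given in Appendix B.

### 3.1 Sweeping a small cohort

Consider deaths at times 1 and 2, a censoring at time 3, and one survivor. The sweep has three possible outputs, each of which also contains the survivor.

| Output | Probability | $\hat S^*_1$ | $\hat S^*_2$ |
|---|---|---|---|
| deaths at 1, 2, 2 | 1/2 | 3/4 | 1/4 |
| deaths at 1, 1, 1 | 1/6 | 1/4 | 1/4 |
| three lost at entry | 1/3 | 1 | 1 |

The averages are $3/4$ and $1/2$, which are the Kaplan-Meier values.

### 3.2 Evaluating the error with many small cohorts

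As $d\to\infty$ with $m$ fixed, only the bias remains. By (2.1), the largest bias of $\hat A/\tau$ over $\mathcal M(\epsilon,\infty)$ is $\max_{\epsilon\le x\le1}(1-x)^m(1-\epsilon/x)$. Over $\mathcal M(0,\omega)$ it is $\omega m^{-1}(1-1/m)^{m-1}$ when $m\ge\omega+1$. The table compares these with the estimators of Theorem 5.

| $m$ | Weighted Kaplan-Meier, $\epsilon=1/4$ | Theorem 5, $\epsilon=1/4$ | Weighted Kaplan-Meier, $\omega=1$ | Theorem 5, $\omega=1$ |
|---|---|---|---|---|
| 2 | 0.136 | 0.042 | 0.250 | $\le0.104$ |
| 4 | 0.051 | 0.0046 | 0.105 | $\le0.025$ |
| 8 | 0.010 | 0.000057 | 0.049 | $\le0.0062$ |

Under the mean odds condition, the error improves from order $1/m$ to the optimal order $1/m^2$. These are limiting values, and the added variance can be substantial at moderate $d$.

## 4. Discussion and Conclusion

We have shown that right censoring within cohorts can be exchanged for loss at entry without changing the mean survival curve. Procedures for stratified missing data can therefore be applied to censored data, and their worst-case guarantees carry over as described in Theorems 2 and 3. The prevalence-weighted Kaplan-Meier curve is itself the stratified complete-case curve, averaged over the sweep.

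The law of $C^*$ has appeared in another setting. Take a discrete cohort law with death masses $a_i$ and masses at risk $y_i$. Adding mass $\zeta>0$ to the survivors in Lemma 8 gives
$$\mathbb E\frac1{C^*+\zeta}=\frac1{H+\zeta}\prod_i\Big(1-\frac{a_i}{y_i+\zeta}\Big).$$
This is the partial fraction expansion that defines Kerov's transition measure of a Young diagram, the exit law of the hook walk [15, 16, 17]. That connection suggested the present construction. The use of Chebyshev approximation and matched moments in Theorem 5 follows work on unseen species [18] and missing data [5].

The equivalence has two limitations. First, it concerns worst cases. At a particular law the sweep can discard information, so for a convex loss one should average the resulting estimator over sweeps. Second, the conditions on $H_z$ and on the mean odds cannot be replaced by the pointwise condition $C_z\ge\epsilon$. Under that condition alone, right censoring is strictly harder for large $m$, as shown at the end of Section A.5.

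We do not know whether a similar reduction exists for left truncation or interval censoring.

## Appendix A. Proof of the main theorems

*Overview.* We run the sweep on the probabilities of a discrete cohort law as well as on the counts of a sample. Lemma 7 shows that the two operations are compatible, and Lemma 8 shows that they preserve the mean of the product-limit curve. A limiting argument then gives Theorem 1 for all laws. The remaining sections derive its consequences and the extension to trees.

### A.1 Preliminaries and Notation

A *configuration* assigns nonnegative masses to finitely many slots. A *contest* between two specified slots with masses $(a,b)$ replaces these by $(a+b,0)$ with probability $a/(a+b)$, and by $(0,a+b)$ otherwise. It does nothing if either mass is zero. A contest preserves the total mass and the expected mass of each slot. *Sampling* replaces a configuration of total mass one by the counts of $m$ independent draws from it.

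**Lemma 7.** *Sampling followed by a fixed sequence of contests has the same law as that sequence of contests followed by sampling. The sequence may also include fixed permutations and mergers of slots.*

*Proof.* By induction it suffices to treat one operation, and permutations and mergers are immediate. Consider a contest with $a+b>0$. In either order, the counts outside the pair and the total count $N$ in the pair have the same multinomial law. If $N=0$ there is nothing more to check.

Suppose $N\ge1$, and condition on $N$ and the outside counts. If the contest comes first, all $N$ draws lie in the first slot with probability $a/(a+b)$, and otherwise all lie in the second. If sampling comes first, the first slot receives $N_1\sim\mathrm{Bin}(N,a/(a+b))$ draws. It then wins all $N$ with probability $\mathbb E[N_1/N]=a/(a+b)$. ∎

### A.2 Discrete framework

Arrange the slots in a list consisting of death slots with increasing time labels $t_i$, censoring slots placed among them, and a final survivor slot. Let $x_i$ be the mass of slot $i$, and $y_i$ the total mass from slot $i$ onward. With $0/0=0$, define
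$$\Psi_t=\prod_{\text{death slots }i:\ t_i\le t}\Big(1-\frac{x_i}{y_i}\Big).$$
When the slots are in time order, $\Psi_t$ equals $\hat S_t$ for a configuration of counts. It equals $S_t$ for the record probabilities of a discrete cohort law.

An *exchange* takes a death slot immediately followed by a censoring slot, holds a contest between them, and swaps their positions.

**Lemma 8.** *An exchange preserves the expectation of $\Psi_t$ for every $t$.*

*Proof.* Let $a$ and $b$ be the death and censoring masses, and $y$ the mass from the pair onward. We may assume $a+b>0$. Only the factor of this death slot can change. If the slot wins, the censoring slot placed ahead of it is empty, so its factor is $1-(a+b)/y$. If it loses, its factor is $1$. The mean is
$$1-\frac a{a+b}\cdot\frac{a+b}y=1-\frac ay.\qquad∎$$

Now move the first censoring slot ahead of all death slots by exchanges, then the second, and so on. Finally merge the censoring slots into one slot for loss at entry. This schedule does not depend on the masses. Since empty slots have no effect, its action on counts is exactly the sweep.

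At the end, $\Psi_t$ telescopes to the proportion of the retained mass that lives beyond $t$, or equals $1$ if no mass is retained. Lemma 8 applied to counts therefore proves part (iv) of Theorem 1.

Suppose that $P$ has finitely many possible records and that $H>0$. Apply the schedule to its record probabilities. The survivor slot is untouched, so the result is the record law of a random entry law $P^*$ with $C^*\ge H^*=H$. Lemma 7 gives (i), and Lemma 8 gives (ii). Since $S^*_\tau=H/C^*$, part (ii) also gives $\mathbb E[1/C^*]=S_\tau/H=1/C$.

### A.3 Convergence to general cohort laws

*Proof of Theorem 1.* Round $T$ and $U$ up to multiples of $2^{-k}\tau$. Then, independently with probability $2^{-k}$, replace the lifetime by $\infty$. The resulting law $P_k$ is covered by Section A.2, and satisfies $C_k\ge C$ and $H_k\to H$.

Couple $m$ individuals across $k$ in this way. Almost surely, for all large $k$ their records have the same types, order and ties as under $P$, and their death times converge. The swept samples therefore converge in law. We list them in random order and view each record as a point of the compact space $\mathcal X=[0,\tau]\sqcup\{\text{lost},\text{survivor}\}$.

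Let $Q_k$ be the random record law of $P_k^*$. The probability measures on $\mathcal X$ form a compact space, so a subsequence of $Q_k$ converges in law to some $Q$. For every $m$, the swept sample from $P$ then has law $\mathbb EQ^{\otimes m}$. In particular, $Q$ is the limit in law of the empirical measure of the swept sample. Its law is therefore unique and depends measurably on $P$.

We have $Q\{\text{survivor}\}=H$. Put $C^*=1-Q\{\text{lost}\}$. Lower semicontinuity gives $\mathbb E[1/C^*]\le\liminf1/C_k\le1/C$, so $C^*>0$ almost surely.

For continuous $\psi$ on $[0,\tau]$, the functional $Q\mapsto(C^*)^{-1}\int_{[0,\tau]}\psi\,dQ$ is bounded by $\|\psi\|_\infty$ and is continuous where $C^*>0$. Passing to the limit in part (ii) for $P_k$ shows that its mean is $\mathbb E[\psi(T);T\le\tau]$. Hence
$$\mathbb E[Q(B)/C^*]=\mathbb P\{T\in B\}\quad\text{for all Borel }B\subset[0,\tau].\tag{A.1}$$
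Taking $B=\{0\}$ shows that $Q$ has no deaths at time zero, so it is the record law of an entry law $P^*$. This proves (i)–(iii). ∎

### A.4 Transfer of risks

*Proof of Theorem 2.* Draw $(n_z,P_z)$ from $\mu$, and then draw $P_z^*$ as in Theorem 1. Let $\mu^*$ be the law of $(n_z,P_z^*)$. By (ii) and (iii), it has the same population curve and belongs to $\mathcal M^0(\epsilon,\omega)$. By (i), it generates the swept data.

Any procedure applied after the sweep thus has at $\mu$ the risk that it originally had at $\mu^*$. This gives one inequality between the minimax risks. The other holds because $\mathcal M^0\subset\mathcal M$. Independent populations are swept separately. ∎

**Lemma 9.** *In the model of Theorem 3, $\operatorname{Var}\hat A\le7\tau^2/(n\epsilon)$.*

*Proof.* For a cohort of size $m\ge1$, let $Y_s$ be the number at risk and $\Lambda$ the cumulative hazard. The martingale representation of [19, §3.2] states that
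$$\hat S_t-S_t=-\int_0^t\frac{S_t\hat S_{s-}}{S_s}\frac{1_{\{Y_s>0\}}}{Y_s}\,dM_s+B_t,$$
where $d\langle M\rangle_s\le Y_s\,d\Lambda_s$ and $0\le B_t\le1_{\{Y_t=0\}}$. Since $Y_s$ is binomial with mean at least $m\epsilon$, we have $\mathbb E[1_{\{Y_s>0\}}/Y_s]\le2/(m\epsilon)$ and $\mathbb EB_t^2\le1/(em\epsilon)$. Also $\int_0^t(S_t/S_s)\,d\Lambda_s=1-S_t\le1$. Therefore
$$\mathbb E(\hat S_t-S_t)^2\le\frac{(\sqrt2+e^{-1/2})^2}{m\epsilon}\le\frac5{m\epsilon}.$$
Given the cohort sizes, the variance of $\hat\theta_t$ is thus at most $5/(n\epsilon)$.

By (2.1), its conditional mean is $n^{-1}\sum_z\phi_z(n_z)$, where
$$\phi_z(m)=\mathbb E\big[mS^*_{z,t}+m(1-C_z^*)^m(1-S^*_{z,t})\big].$$
Since $|(m+1)x^{m+1}-mx^m|\le1$ on $[0,1]$, the increments of $\phi_z$ are at most one in absolute value. Changing the cohort of one individual therefore changes the conditional mean by at most $2/n$. By the Efron-Stein inequality, its variance is at most $2/n$.

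Hence $\operatorname{Var}\hat\theta_t\le7/(n\epsilon)$, and Minkowski's inequality completes the proof. ∎

*Proof of Theorem 3.* The lower bounds hold because entry laws form a submodel.

Let $X$ be the data and $X^*$ their sweep. Applying Theorem 1 given the cohort sizes shows that $X^*$ is distributed as a sample with prevalences $q$ and cohort laws $P^*=(P_z^*)$, where the $P_z^*$ are independent. Place $P^*$ on the same probability space by drawing it from its conditional law given $X^*$.

Write $\Delta(P)=\mathbb E\hat A-A$. Under an entry law, a cohort's estimate is unbiased unless none of its members is retained. Hence
$$\Delta(P^*)=\sum_zq_z(1-C_z^*)(1-q_zC_z^*)^{n-1}\int_0^\tau(1-S^*_{z,t})\,dt.$$
The terms are independent and lie in $[0,\tau q_z(1-\epsilon q_z)^{n-1}]$, so $\operatorname{Var}\Delta(P^*)\le\delta^2$. Parts (ii) and (iv) of Theorem 1 give $\mathbb E\Delta(P^*)=\Delta(P)$.

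Let $V^0$ be an estimator with bounded risk for entry laws, and put $V=\mathbb E[V^0(X^*)\mid X]$. By (iv),
$$V-A-(\hat A-\mathbb E\hat A)=\mathbb E\big[V^0(X^*)-\hat A(X^*)+\Delta(P^*)\mid X\big]-\mathbb E\big[\Delta(P^*)-\Delta(P)\mid X\big].$$
Conditional expectation contracts $L^2$. Given $P^*$, the expression in the first bracket is the one that defines $\kappa^0$. Optimizing over $V^0$ gives $\kappa\le\kappa^0+\delta$.

By Lemma 9, both $|r-\kappa|$ and $|r^0-\kappa^0|$ are at most $\tau\sqrt{7/(n\epsilon)}$. The inequality $x(1-x)^{2n-2}\le1/n$ gives $\delta\le\tau/(2\sqrt{n\epsilon})$. The bound on $r$ follows because $2\sqrt7+1/2<6$. ∎

*Proof of Corollary 4.* Consider $n$ independent observations of a covariate with $d$ values, a binary treatment and a binary outcome. Suppose that all treatment probabilities lie in $[\eta,1-\eta]$, for fixed $0<\eta<1/2$. Theorem 2 of [5] states that for $d\lesssim n\log n$, the minimax squared error for the covariate-adjusted mean of treated outcomes is at least of order $n^{-1}+d^2/(n\log n)^2$. Section 6.2 of [6] gives an estimator of the average treatment effect with squared error of that order.

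For the lower bound, start from such data with $\eta=2\epsilon$. Regard untreated individuals as lost. Let a treated individual with outcome $1$ die at $\tau/2$ with probability $1/2$, and let all other treated individuals survive. This gives entry laws with $H_z\ge\epsilon$, and $4(1-A/\tau)$ is the adjusted mean.

For the upper bound, start from entry laws. Declare each retained individual treated with probability $1/2$, with a Bernoulli outcome of mean $(T\wedge\tau)/\tau$. Declare everyone else untreated with outcome $0$. The treatment probabilities lie in $[\epsilon/2,1/2]$, and the treatment effect is $A/\tau$.

Thus $r^0$ has the stated order, and Theorem 3 transfers it to $r$. ∎

### A.5 Cohorts of a fixed size

*Proof of Theorem 5.* Let $f$ be a polynomial of degree at most $m$ with $f(0)=1$. Write $f(x)=\sum_jg_j\binom mjx^j(1-x)^{m-j}$, so that $g_0=1$. After sweeping a cohort, let $J$ be the number retained and $\hat F^*$ their empirical lifetime law. For Borel $B\subset(0,\tau]$ and a constant $\alpha$, set
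$$W_B=\alpha+(1-g_J)\big(\hat F^*(B)-\alpha\big),$$
with $W_B=\alpha$ when $J=0$. Let $F$ be the marginal lifetime law and $F^*$ the lifetime law of $P^*$. Theorem 1 and (A.1) give
$$F(B)-\mathbb EW_B=\mathbb E\big[f(C^*)(F^*(B)-\alpha)\big].\tag{A.2}$$

Indistinguishable laws have the same $\mathbb EW_B$. For the upper bounds it therefore suffices to confine (A.2) to a fixed interval of the stated length. To obtain the estimator, add the midpoint of that interval to $W_{(0,t]}$, subtract the result from one, and average over $t$ and over cohorts. Its variance is $O(1/d)$ because $W_B$ is bounded.

*The bound on risk sets.* Put $\rho=(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$ and $w=(1-\epsilon)\rho^m$. We use Chebyshev's best approximation of $1/x$, in the form
$$x=\frac{1+\epsilon}2-\frac{1-\epsilon}4\Big(v+\frac1v\Big),\qquad R(v)=v^m\frac{v-\rho}{1-\rho v},\qquad u(x)=\frac w4\Big(R(v)+\frac1{R(v)}\Big).$$
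Since $R(1/v)=1/R(v)$, the function $u$ is rational in $x$. It has a pole of order $m$ at infinity. Its only other pole is a simple one at $x=0$, with residue $(1-\epsilon)^2(\rho^{-1}-\rho)^2/16=\epsilon$. Thus $u(x)-\epsilon/x$ is a polynomial of degree $m$.

As $v$ traverses the upper unit semicircle, $x$ goes from $\epsilon$ to $1$ and the argument of $R$ increases from $0$ to $(m+1)\pi$. Hence $|u|\le w/2$ on $[\epsilon,1]$, and $u$ alternates between $w/2$ and $-w/2$ at $m+2$ points, starting with $u(\epsilon)=w/2$.

Take $\alpha=0$ and $f(x)=x(w/2-u(x))/(x-\epsilon)$. This is a polynomial of degree $m$ with $f(0)=1$, and $0\le f(x)(1-\epsilon/x)\le w$ on $[\epsilon,1]$. Since $0\le F^*(B)\le1-\epsilon/C^*$, the quantity (A.2) lies in $[0,w]$.

For the lower bound, take the divided-difference weights at the $m+2$ alternation points. They alternate in sign and annihilate polynomials of degree at most $m$. Their positive and negative parts, once normalized, are two probability laws for $x$. These have the same first $m$ moments, while their means of $\epsilon/x$ differ by $w$.

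Given $x$, let an individual be lost with probability $1-x$, die at a small time $\eta$ with probability $x-\epsilon$, and survive with probability $\epsilon$. The probability of any sample is a polynomial in $x$ of degree at most $m$, so the two mixtures are indistinguishable. Their areas differ by $(\tau-\eta)w$. Now let $\eta\to0$.

*The bound on mean odds.* Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put
$$\ell_k(x)=\cos\frac\pi{2k}-\Big(1+\cos\frac\pi{2k}\Big)x,\qquad h_k(x)=-\beta_k\frac{\mathsf T_k(\ell_k(x))}x .$$
The function $\mathsf T_k\circ\ell_k$ vanishes at zero, where its derivative is $-k\cot(\pi/(4k))$. Thus $h_k$ is a polynomial of degree $k-1$ with $h_k(0)=1$, and $|h_k(x)|\le\beta_k/x$ on $(0,1]$. Take $\alpha=1/2$ and $f(x)=(1-x)h_m(x)$. By part (iii) of Theorem 1, (A.2) is at most $\omega\beta_m/2$ in absolute value.

For the lower bound, let $k=m+1$. Define $x_0<0<x_1<\dots<x_k=1$ by $\ell_k(x_j)=\cos(j\pi/k)$. Let $\nu_1,\dots,\nu_k$ be the Lagrange weights for which $\sum_{j\ge1}\nu_jp(x_j)=p(0)$ whenever $\deg p\le m$. The sign of $\nu_j$ is $(-1)^{j-1}$, so the choices $p=1$ and $p=h_k$ give
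$$\sum_j\nu_j=1,\qquad\sum_j\frac{|\nu_j|}{x_j}=\frac1{\beta_k}.\tag{A.3}$$

Up to a factor independent of $j$,
$$|\nu_j|\propto\Big(1+\frac{|x_0|}{x_j}\Big)\prod_{0\le i\le k,\ i\ne j}|x_j-x_i|^{-1}.$$
At Chebyshev extreme points, this product is constant for $0<j<k$ and half as large for $j=k$. Hence $|\nu_j|\le|\nu_1|$. Since $x_1\le\pi^2/(2k^2)$, it follows from (A.3) that
$$\sum_j|\nu_j|\le\frac{kx_1}{\beta_k}\le\frac5{k\beta_k}.\tag{A.4}$$

Let $\mu$ give mass $\omega\beta_k|\nu_j|$ to an entry law with $C=x_j$. Under this law, take $T=\infty$ if $\nu_j>0$ and $T=\eta$ if $\nu_j<0$. Define $\tilde\mu$ by interchanging the two lifetimes. By (A.4), the total mass is at most one when $k\ge5\omega$. Assign the remainder to a common uncensored law. By (A.3), both mixtures have mean odds at most $\omega$.

For any sample, the difference between its probabilities under $T=\infty$ and $T=\eta$ is a polynomial in $C$ of degree at most $m$ that vanishes at zero. The mixtures are therefore indistinguishable. Their areas differ by $(\tau-\eta)\omega\beta_k$, and we let $\eta\to0$. ∎

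*Remark.* Suppose that we require only $C_z\ge\epsilon$. For entry laws, the choice $f(x)=(1-x)^m$ shows that indistinguishable areas differ by at most $\tau(1-\epsilon)^m$, and this also bounds the bias of $\hat A$.

For right censoring, put $b=(1-\epsilon)x_1/2$. With probability proportional to $|\nu_j|$, give a cohort death mass $1-b-x_j/2$ and censoring mass $b$, both at time $\tau/3$. Let the remaining mass $x_j/2$ survive if $\nu_j>0$ and die at $2\tau/3$ otherwise. These laws have $C\ge1/(2-\epsilon)\ge\epsilon$.

Interchanging the last two outcomes gives an indistinguishable mixture, as above. By (A.4), the areas differ by
$$\frac{\tau b}{3\sum_j|\nu_j|}\ge\frac{\tau(1-\epsilon)\beta_k}{6k},$$
and the right side is of order $m^{-3}$. The two minimax risks thus differ when $m$, and then $d$, are large.

### A.6 Time-varying covariates

*Proof of Theorem 6.* Use one slot for each node. By induction on the height, we construct a fixed schedule of contests and mergers that leaves censored mass only at the root. Applied to the record probabilities, it will retain positive mass and satisfy the two stated identities. Lemma 7 then gives (i). Subtrees of zero mass have no effect and may be ignored, and a single leaf needs no operation.

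First apply the schedules of the children's subtrees, and condition on the result. Child $i$ now has leaf mass $a_i>0$, normalized leaf law $F_i$, and censored mass $b_i$ at its own root. If the child is a leaf, then $b_i=0$. Put $y=\sum_i(a_i+b_i)$. The uncensored leaf law of the current configuration is
$$y^{-1}\sum_i(a_i+b_i)F_i.\tag{A.5}$$
The totals $a_i+b_i$ have not changed, so by induction (A.5) has mean $F$.

Next hold a contest between every pair of the children's censoring slots. At most one of them, say that of child $i$, remains nonempty. Since (A.5) is affine in these masses, its mean is preserved.

Then let each child's censoring slot contest, in turn, every leaf outside that child's subtree. Only the slot of child $i$ has any effect. During these contests the uncensored leaf law is
$$y^{-1}\Big((a_i+b)F_i+\sum_{x\text{ outside child }i}\lambda_x\delta_x\Big),$$
where $b$ is the current censored mass and $\lambda_x$ is the current mass of leaf $x$. This is affine in the contested masses, so its mean is again preserved.

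Now either the children's censoring slots are all empty, or one child holds all of the mass $y$. In both cases, merging these slots into the root slot leaves the uncensored leaf law unchanged. This completes the schedule and proves $\mathbb EF^*=F$.

Just before the merger, the slot of child $i$ holds either $0$ or $y-a_i$, and its mean is $b_i$. If $b_i>0$, the second case therefore has probability $b_i/(y-a_i)$, and the retained mass is then $a_i$. If all these slots are empty, the retained mass is $y$. Hence, still conditionally,
$$\mathbb E\frac y{C^*}=1+\sum_{i:\,b_i>0}\frac{b_i}{y-a_i}\Big(\frac y{a_i}-1\Big)=1+\sum_i\frac{b_i}{a_i}.$$
Here $y=c_{\rm root}$, and by induction $b_i/a_i$ has mean $\Omega_i$, the value of $\Omega$ for subtree $i$. Thus $\mathbb E[1/C^*]=(1+\sum_i\Omega_i)/c_{\rm root}=1+\Omega$.

The proofs of Theorem 2 with $\epsilon=0$ and of the bound $\omega\beta_m$ use only (i) and these two identities, so they apply unchanged. ∎

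## Appendix B. Computation

The following R function transcribes the sweep for one cohort. Survivors are omitted from the input because the sweep leaves them unchanged. Each contest removes one group, so a cohort of size $m$ requires fewer than $m$ contests.

```r
# status: 1 for a death, 0 for a censoring
sweep_cohort <- function(time, status) {
  at <- numeric(0); size <- numeric(0); lost <- 0
  for (s in sort(unique(time))) {
    a <- sum(time == s & status == 1)
    b <- sum(time == s & status == 0)
    if (a > 0) { at <- c(at, s); size <- c(size, a) }
    while (b > 0 && length(size) > 0) {
      k <- length(size)
      if (runif(1) < size[k] / (size[k] + b)) {
        size[k] <- size[k] + b; b <- 0
      } else {
        b <- b + size[k]; at <- at[-k]; size <- size[-k]
      }
    }
    lost <- lost + b
  }
  list(deaths = rep(at, size), lost = lost)
}
```
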